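# Piecewise Robust Reinforcement-Learning Objectives Are Exactly Those Identifiable in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous reinforcement-learning objectives are PAC-learnable. However, standard infinite-horizon objectives, such as reachability, linear temporal logic and average reward, are neither continuous nor PAC-learnable. For them, one can only ask that learning succeed in the limit. This has been achieved for particular objectives, but which objectives permit it has been unknown.

This work gives necessary and sufficient conditions for every bounded measurable objective on finite Markov decision processes. An algorithm can settle on a near-optimal policy if and only if every nonempty closed family of environments has a member near which one policy stays near-optimal. For environment-generic objectives, learning in the limit forces the optimal value to be a pointwise limit of continuous functions of the transition probabilities. When finite-memory policies suffice, this condition is also sufficient, and the optimal value determines the learning rate.

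We give three applications. Every semialgebraic combination of $\omega$-regular conditions and long-run averages is learnable. An objective is learnable under all history-dependent labelings exactly when it is lower semicontinuous. The context-free objective "match all brackets and visit the goal infinitely often" is not learnable, even in the limit.

## 1 Introduction

A reinforcement-learning agent samples an unknown environment and returns a policy. An *objective* scores each infinite path, and the policy should nearly maximize the expected score. Whoever chooses the objective needs to know whether any algorithm can learn it.

**PAC-learnability of Objectives.** Yang, Littman and Carbin (2023) proved that uniformly continuous objectives are probably approximately correctly (PAC) learnable: a number of samples fixed in advance suffices. Objectives that depend on the far future usually admit no such bound. In particular, a linear temporal logic (LTL) objective is PAC-learnable only if a bounded prefix decides it (Yang, Littman and Carbin 2022; see also Alur et al. 2022).

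**Learnability beyond PAC.** Researchers have responded in two ways.

- Some assume a known bound on a parameter of the environment, such as its least positive transition probability (Ashok, Křetínský and Weininger 2019) or its mixing time (Perez, Somenzi and Trivedi 2024).
- Others give up the sample bound. Answering a question of Alur et al. (2022), Le et al. (2024) proved asymptotic convergence for $\omega$-regular and average-reward objectives. Palasamudram et al. (2026) gave a direct algorithm for reachability. Yang (2025) gave sufficient conditions for approaching an objective through a sequence of PAC-learnable ones.

These results treat particular objectives or give only sufficient conditions. They leave a basic question: *When can a reinforcement-learning objective be learned at all?*

**Our Approach.** We study how near-optimal policies vary over the compact space of transition functions. Several older ideas guide the analysis. Identification in the limit is due to Gold (1967). Countable unions of closed sets govern consistent hypothesis testing (Cover 1973; Dembo and Peres 1994; Ermakov 2017). Countable unions of PAC classes govern nonuniform supervised learning (Benedek and Itai 1994). Bousquet et al. (2021) classified distribution-dependent rates in supervised learning.

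Unlike a hypothesis test, our learner chooses among uncountably many policies whose values need not be continuous, and it never reports a value. We handle the first difficulty by averaging the learner's outputs. We handle the second by making it choose between the unknown environment and a known lottery.

**Contributions.**

- For every bounded measurable objective, we characterize three forms of learning in the limit (Theorems 1 and 2). The two responses above turn out to have the same reach: an objective is identifiable in the limit exactly when it is PAC-learnable under each member of an exhaustive sequence of closed assumptions.
- For broad classes of environment-generic objectives, we reduce learnability and learning rates to the regularity of the optimal value (Theorems 3 and 4).
- We extend the convergence theorem of Le et al. to a much larger class, identify the objectives that remain learnable under all history-dependent labelings, and show that convergence already fails for a deterministic pushdown objective (Section 5).

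All results are information-theoretic. We make no claim about running time.

## 2 Reinforcement Learning and Objectives

This section fixes the model, which follows Yang, Littman and Carbin (2023), and defines the guarantees.

### 2.1 Markov Processes

A Markov decision process (MDP) has finite state and action sets $S$ and $A$, an initial state $s_0$, and transition probabilities $P(s'\mid s,a)$. We fix $S,A,s_0$ and identify an MDP $M$ with its transition function. The set $\Theta$ of these MDPs is compact in the maximum norm. A *support class* consists of all MDPs with a given set of positive entries.

A *policy* maps histories to distributions over actions. A *finite-memory* policy draws its action and its next memory state from a rational distribution determined by the current state and memory. There are countably many such policies.

### 2.2 Objective

**Environment-specific Objective.** This is a Borel function $\kappa:(S\times A)^\omega\to[0,1]$. Let $V^\pi(M)$ be its expectation under policy $\pi$, and put
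$$V^*(M)=\sup_\pi V^\pi(M),\qquad R(\pi,M)=V^*(M)-V^\pi(M).$$
The policy is *$\epsilon$-optimal* in $M$ if its regret $R(\pi,M)$ is at most $\epsilon$.

**Environment-generic Objective.** This is a Borel function $\xi:F^\omega\to[0,1]$ over a finite feature set $F$. A *labeling* $S\times A\to F$ turns it into an environment-specific objective. We attribute a learnability property to $\xi$ if it holds for all $S,A,s_0$ and all labelings.

### 2.3 Learning Model

At step $n$, an algorithm takes an action or resets to $s_0$, and then outputs a policy $\pi_n$. It may use a random seed, on which it depends measurably.

By coupling, the laws of the first $n$ steps under $M$ and $M'$ are within $n|S|\,\|M-M'\|$ in total variation. In particular, the probability of any event about $\pi_1,\dots,\pi_n$ is continuous in $M$.

**Lemma 1 (Averaging).** *Fix an algorithm, a time $n$, a number $\eta>0$ and an MDP $M_0$. Some policy $\bar\pi$ satisfies $R(\bar\pi,M)\le\mathbb E_M R(\pi_n,M)+\eta$ for all $M$ in a neighborhood of $M_0$.*

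*Proof.* Let $q_\pi(h)$ be the product of the probabilities that $\pi$ gives to the actions in the history $h$. Following Kuhn (1953), put
$$\bar\pi(a\mid h)=\mathbb E_{M_0}q_{\pi_n}(ha)\,/\,\mathbb E_{M_0}q_{\pi_n}(h),$$
with an arbitrary choice when the denominator vanishes. These ratios telescope along a path. So, in every MDP, the path law of $\bar\pi$ is the corresponding average of the path laws of $\pi_n$. Hence $R(\bar\pi,M)=\mathbb E_{M_0}R(\pi_n,M)$, and the total-variation bound finishes the proof. ∎

Let $M^\circ$ be $M$ with its unreachable states made absorbing. Every policy has the same value in both. Call $\psi:\mathbb N\to[0,\infty)$ *sublinear* if $\psi(n)/n\to0$. In error bounds, the constants $C,c>0$ may depend on $M$ but not on $n$. Appendix A proves the next lemma.

**Lemma 2 (Estimation).** *A deterministic sampling rule yields estimates $\hat M_n\in\Theta$ such that, for every $M$ and every $\eta\in(0,1]$,*
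$$\Pr\nolimits_M\big(\|\hat M_n-M^\circ\|>\eta,\text{ or their supports differ}\big)\le Ce^{-cn\eta^2},$$
*with $C,c$ independent of $\eta$. Moreover, for each sublinear $\psi$ there are radii $\eta_n\to0$, independent of $M$, with*
$$\Pr\nolimits_M\big(\exists m\ge n:\ \|\hat M_m-M^\circ\|>\eta_m\big)\le Ce^{-\psi(n)}.\tag{1}$$

### 2.4 Learnability of Objectives

**Definition 1.** An objective is:

- *pointwise PAC-learnable* if, for each $\epsilon>0$, some algorithm has $\Pr_M(R(\pi_n,M)>\epsilon)\to0$ in every $M$;
- *identifiable* (in the limit) if, for each $\epsilon>0$, some algorithm's outputs are almost surely eventually equal to one $\epsilon$-optimal policy, in every $M$;
- *asymptotically learnable* if some algorithm has $R(\pi_n,M)\to0$ almost surely in every $M$.

The first is the PAC guarantee with a sample bound that may depend on $M$. The second follows Gold, and the third is the definition of Alur et al. (2022). Each of the last two implies the first, so we prove all impossibility results for the first.

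## 3 Example: The Bracket Objective

Consider an agent that must finish nested subtasks in the proper order and keep making progress.

**The Bracket Specification.** The features are two opening brackets, the two matching closing brackets, *goal* and *idle*. A monitor pushes each opening bracket on a stack and pops at each closing bracket. An *error* occurs if the stack is empty at a pop, or if the two brackets do not match.

**The Bracket Objective.** A path scores $1$ if it has no error and contains *goal* infinitely often. Otherwise it scores $0$.

This is a deterministic pushdown Büchi condition. Without the brackets it is an LTL formula, and hence asymptotically learnable. Section 5.3 shows that with them it meets none of the guarantees in Definition 1.

## 4 Conditions for Learnability

This section presents the main results. The first two subsections characterize learnability through policies, for all objectives. The remaining ones characterize it through optimal values, for environment-generic objectives.

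### 4.1 Robustness

Alur et al. (2022) connect learning to the robustness of specifications under small changes of the transition probabilities. We need robustness only on pieces of $\Theta$.

**Definition 2.** A set of MDPs is *$\epsilon$-solved* if one policy is $\epsilon$-optimal in all of its members. An objective is *piecewise robust* if, for each $\epsilon>0$, countably many closed $\epsilon$-solved sets cover $\Theta$. A point $M$ of a set $K$ is *robust in $K$* if, for each $\epsilon>0$, some neighborhood of $M$ in $K$ is $\epsilon$-solved.

### 4.2 Robustness Characterizes Learnability

**Theorem 1.** *For every environment-specific objective, the following are equivalent.*

1. *It is identifiable.*
2. *For each $\epsilon>0$, $\Theta$ is an increasing union of closed sets $K_j$ such that, on each $K_j$, some algorithm with a fixed sample size returns an $\epsilon$-optimal policy with probability at least $1-\epsilon$.*
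3. *It is piecewise robust.*
4. *Every nonempty closed $K\subseteq\Theta$ has a point that is robust in $K$.*

*In that case, for each $\epsilon>0$ and each sublinear $\psi$, some algorithm has settled on an $\epsilon$-optimal policy by step $n$ except with probability $Ce^{-\psi(n)}$.*

The assumption that all positive transition probabilities are at least $1/j$ is one example of the sets in condition 2.

*Proof.* **1 ⇒ 2.** Take the identifying algorithm for $\epsilon$, and put
$$b_j(M)=\Pr\nolimits_M(\pi_j=\pi_{j+1}=\cdots).$$
This is a decreasing limit of continuous functions, so $K_j=\{b_j\ge1-\epsilon\}$ is closed. Since $b_j\uparrow1$, these sets increase to $\Theta$. On $K_j$, the output $\pi_j$ is the final policy, and hence $\epsilon$-optimal, with probability at least $1-\epsilon$.

**2 ⇒ 3.** On $K_j$, the expected regret is at most $2\epsilon$. Lemma 1 with $\eta=\epsilon$ and compactness cover $K_j$ by finitely many closed $3\epsilon$-solved sets.

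**3 ⇒ 1.** Let closed $\epsilon$-solved sets $K_1,K_2,\dots$ cover $\Theta$, and fix a policy for each. Take the radii in (1). At step $n$, output the policy of the first set within distance $\eta_n$ of $\hat M_n$.

Let $K_i$ be the first set containing $M^\circ$. The earlier sets lie at some distance $\Delta>0$ from $M^\circ$. Whenever $2\eta_n<\Delta$ and $\|\hat M_n-M^\circ\|\le\eta_n$, the algorithm selects $K_i$. Thus (1) gives the stated rate. Choosing $\psi(n)=\sqrt n$ gives almost-sure settling.

**3 ⇒ 4.** Let $O_j$ be the set of points of $K$ with a $1/j$-solved neighborhood in $K$. It is open in $K$. It is dense by the Baire category theorem, because every nonempty open subset of $K$ is covered by countably many closed $1/j$-solved sets. Applying the theorem again gives a point of $\bigcap_jO_j$.

**4 ⇒ 3.** Fix $\epsilon$. Call a set *covered* if it lies in a countable union of closed $\epsilon$-solved sets. Let $O$ be the union of all covered open sets. Since $\Theta$ has a countable base, $O$ is covered.

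Suppose $K=\Theta\setminus O$ is nonempty. Choose a point robust in $K$ and a closed ball $B$ around it such that $B\cap K$ is $\epsilon$-solved. Then $B\subseteq O\cup(B\cap K)$ is covered. Its center therefore lies in $O$, a contradiction. ∎

The other two guarantees allow the policy to change forever. To characterize them, we let the tolerance vary with the MDP. Call $e:\Theta\to[0,\infty)$ *locally achievable* if every MDP has a neighborhood on which one policy $\pi$ satisfies $R(\pi,\cdot)\le e$.

**Theorem 2.** *An environment-specific objective is asymptotically learnable if and only if some locally achievable functions $e_k$ tend to $0$ pointwise. It is pointwise PAC-learnable if and only if, for each $\epsilon>0$, some locally achievable functions satisfy $\limsup_ke_k<\epsilon$ pointwise. In both cases, for each sublinear $\psi$, an algorithm attains $\Pr_M(R(\pi_n,M)>\epsilon)\le Ce^{-\psi(n)}$.*

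*Proof.* Given an algorithm, $e_k(M)=\mathbb E_MR(\pi_k,M)+1/k$ is locally achievable by Lemma 1. For an asymptotic learner it tends to $0$. For a pointwise PAC learner with accuracy $\epsilon/2$, its limit superior is at most $\epsilon/2$.

Conversely, compactness gives $\rho_k>0$ such that every closed ball of radius $\rho_k$ has a policy with regret at most $e_k$ on it. Choose $k(n)\to\infty$ so slowly that $\eta_n\le\rho_{k(n)}$ for large $n$. Output the policy of the ball of radius $\rho_{k(n)}$ around $\hat M_n$. Its regret is at most $e_{k(n)}(M^\circ)$ whenever $n$ is large and $\|\hat M_n-M^\circ\|\le\eta_n$. Now apply (1). ∎

Thus, at a fixed accuracy, no objective is learnable only at a polynomial rate.

### 4.3 Baire Class One

A function on $\Theta$ is *Baire one* if it is a pointwise limit of continuous functions. A set is $F_\sigma$ if it is a countable union of closed sets. We use two classical facts (Kechris 1995, Section 24):

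- A function $V$ is Baire one exactly when all sets $\{V>t\}$ and $\{V<t\}$ are $F_\sigma$.
- A Baire-one function on a nonempty compact metric space has a point of continuity.

**Definition 3.** A *library* is a set of policies whose values have supremum $V^*(M)$ in every $M$. An environment-generic objective $\xi$:

- is a *finite-memory objective* if, for every labeling, the finite-memory policies form a library;
- is a *liminf objective* if $\xi(w)=\liminf_th(w[{:}t])$ for some $h:F^*\to[0,1]$, where $w[{:}t]$ is the prefix of length $t$;
- has *finitely many residuals* if the functions $w\mapsto\xi(uw)$, for $u\in F^*$, form a finite set.

Liminf objectives include discounted and average rewards with arbitrary history dependence. The $\omega$-regular objectives are finite-memory objectives with finitely many residuals.

### 4.4 Optimal Values Characterize Learnability

**Theorem 3.** *Let $\xi$ be environment-generic, and consider the condition*

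> **(B)** *For every labeling, $V^*$ is Baire one and there is a countable library.*

- *(a) If $\xi$ is pointwise PAC-learnable, then (B) holds.*
- *(b) For a finite-memory or liminf objective, pointwise PAC-learnability, identifiability and (B) are equivalent.*
- *(c) For a finite-memory objective with finitely many residuals, they are also equivalent to asymptotic learnability.*

For a finite-memory objective the library exists by definition, so (B) concerns only the optimal value.

We first turn a learner into a test about values. Fix a labeling and an action $a$. Let $Q(M)$ be the supremum of $V^\pi(M)$ over policies that begin with $a$. Then $V^*$ is the maximum of these finitely many functions $Q$.

**Lemma 3 (Comparison).** *Let $t=\lambda Q(M')+(1-\lambda)Q(M'')$ with $\lambda\in[0,1]$. There is a family of MDPs $G_t(M)$, with common states, actions and labeling, whose transition probabilities are constants or entries of $M$. Each starts with a choice between left and right. If $|Q(M)-t|\ge\gamma>0$, then a $\gamma/3$-optimal policy of $G_t(M)$ goes left with probability above $1/2$ exactly when $Q(M)>t$.*

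*Proof.* Take a new initial state and disjoint copies of $M$, $M'$ and $M''$. The actions are $A\times\{\text{left},\text{right}\}$. Only the second coordinate matters at the new state, and only the first matters elsewhere. Ignored coordinates act as private randomness, which by averaging cannot raise an optimal value.

The new state carries the label of $(s_0,a)$. Going left enters the copy of $M$ according to its row $(s_0,a)$. Going right enters $M'$ or $M''$ in the same way, with probabilities $\lambda$ and $1-\lambda$.

The optimal value is $\max(Q(M),t)$. A policy that goes left with probability $z$ has value at most $zQ(M)+(1-z)t$. So a $\gamma/3$-optimal policy takes the worse side with probability at most $1/3$. ∎

*Proof of Theorem 3.* **(a)** For each $\epsilon=1/j$ and each function $e_k$ in Theorem 2, finitely many neighborhoods cover $\Theta$. All their policies together form a countable library.

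It remains to show that each $Q$ is Baire one. The set $\{Q>t\}$ is empty or all of $\Theta$ unless $\inf Q\le t<\sup Q$. In that case, take $\gamma=1/j$ with $t+\gamma<\sup Q$, and run a learner with accuracy $\gamma/3$ on $G_{t+\gamma}(M)$.

Let $q_n(M)$ be the probability that its output $\pi_n$ goes left with probability above $1/2$. This function is continuous. By Lemma 3, it tends to $1$ where $Q\ge t+2\gamma$ and to $0$ where $Q\le t$. Hence
$$\{Q\ge t+2\gamma\}\ \subseteq\ \bigcup_N\bigcap_{n\ge N}\{q_n\ge\tfrac12\}\ \subseteq\ \{Q>t\}.$$
Taking the union over $j$ shows that $\{Q>t\}$ is $F_\sigma$. The argument for $\{Q<t\}$ is symmetric.

**(b)** Assume (B). We first find a countable library for which every set $\{V^\pi>t\}$ is $F_\sigma$.

For a liminf objective, any countable library works. Indeed, monotone convergence gives
$$V^\pi(M)=\sup_m\ \inf_{k\ge m}\ \mathbb E^\pi_M\min_{m\le i\le k}h(w[{:}i]),$$
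and each expectation is continuous in $M$.

For a finite-memory objective, use the finite-memory policies. Such a policy induces a Markov chain on triples of a state, an action and a memory state. This chain is a labeled MDP with one action, and its transitions are linear in $M$. Its value from each triple is therefore an optimal value, which is Baire one by (B). The function $V^\pi$ is a fixed average of these values, so it is Baire one too.

In either case, the sets
$$\{R(\pi,\cdot)<\epsilon\}=\bigcup_{t\in\mathbb Q}\big(\{V^\pi>t\}\cap\{V^*<t+\epsilon\}\big)$$
are $F_\sigma$, and they cover $\Theta$ as $\pi$ ranges over the library. The objective is thus piecewise robust, and Theorem 1 applies.

**(c)** Appendix C gives the proof, using the end-component tools of Section 5.1. ∎

### 4.5 Learning Rates

An objective is *learnable at an exponential rate* if, for each $\epsilon>0$, some algorithm has $\Pr_M(R(\pi_n,M)>\epsilon)\le Ce^{-cn}$ in every $M$.

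**Theorem 4.** *Every finite-memory objective falls in exactly one of three cases.*

1. *For every labeling, $V^*$ is continuous on each support class. Then the objective is learnable at an exponential rate.*
2. *For every labeling, $V^*$ is Baire one, but case 1 fails. Then failure probability $Ce^{-\psi(n)}$ is attainable for each sublinear $\psi$, but an exponential rate is not.*
3. *For some labeling, $V^*$ is not Baire one. Then the objective is not pointwise PAC-learnable.*

*Proof.* By Theorems 2 and 3, it suffices to show that an exponential rate is equivalent to continuity on support classes.

Assume this continuity. The chain in the proof of Theorem 3(b) has a support determined by that of $M$. So the regret of each finite-memory policy is continuous on support classes. Let $\rho(M)$ be the supremum of the radii at most $1$ for which the open ball around $M$ in its class is $\epsilon$-solved. Then $\rho$ is positive, and it is $1$-Lipschitz on each class.

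Output a policy that solves the ball of radius $\rho(\hat M_n)/2$ around $\hat M_n$ in its class. Except with probability $Ce^{-cn}$, the estimate lies in the class of $M^\circ$ and within $\rho(M^\circ)/4$ of it. The ball then has radius at least $3\rho(M^\circ)/8$, so it contains $M^\circ$.

Conversely, suppose some $Q$ is discontinuous at $M$ within its class. There are $\gamma>0$ and $M_j\to M$ in that class with, say, $Q(M_j)\ge Q(M)+2\gamma$. The other sign is symmetric. Put $t=Q(M)+\gamma$, and suppose a learner with accuracy $\gamma/3$ has an exponential rate on the MDPs $G_t$.

The event that $\pi_n$ goes left with probability above $1/2$ has probability at most $Ce^{-cn}$ in $G_t(M)$. Fix $j$ so large that each entry of $M_j$ is at most $e^{c/2}$ times that of $M$. The same event then has probability at most $Ce^{-cn/2}$ in $G_t(M_j)$. By Lemma 3 this probability must tend to $1$, a contradiction. ∎

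The $\omega$-regular objectives lie in case 1: on a support class, their optimal value is a maximum of finitely many absorption probabilities (Baier and Katoen 2008, Chapter 10).

The objective "the upper long-run frequency of a feature is at least $1/2$" lies in case 2. It has memoryless optimal policies (Gimbert 2007), it is learnable by Proposition 1 below, and its value on a biased coin jumps at bias $1/2$.

## 5 Theorem Applications

This section applies the conditions to two classes of objectives and to the bracket objective.

### 5.1 Long-Run Objectives

**The Long-Run Specification.** A function is *semialgebraic* if its graph is a Boolean combination of polynomial inequalities. A specification consists of:

- a deterministic finite automaton over $F$;
- rewards $r_1,\dots,r_d$ on its transitions, with $d\ge1$;
- a semialgebraic function $g_I:\mathbb R^{2d}\to[0,1]$ for each set $I$ of its transitions.

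**The Long-Run Objective.** Let $I$ be the set of transitions taken infinitely often. The score is $g_I$ evaluated at the limits inferior and superior of the $d$ running average rewards.

The functions $g_I$ may be discontinuous. The class contains all $\omega$-regular objectives, average-reward machines, and Boolean combinations of $\omega$-regular conditions with thresholds on several averages.

**Proposition 1.** *Every long-run objective is identifiable and asymptotically learnable.*

**Proof of Learnability.** We use end components and flows, as in planning with several averages (Brázdil et al. 2014). The policies we output keep learning while they run, an idea used for one average by Křetínský, Pérez and Raskin (2018).

An *end component* $E$ is a nonempty set of state–action pairs whose transitions stay among its states and connect them strongly. The end components depend only on the support. Under any policy, the set $\mathrm{Inf}$ of pairs taken infinitely often is almost surely an end component (de Alfaro 1997). Define
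$$\Phi_E=\Big\{x\text{ a distribution on }E:\ \sum_{a}x(s',a)=\sum_{(s,a)\in E}x(s,a)P(s'\mid s,a)\ \text{ for all }s'\Big\}.$$
By the martingale strong law, almost surely every accumulation point of the empirical frequencies of pairs lies in $\Phi_{\mathrm{Inf}}$.

A *stopping rule* $\sigma$ assigns to each state either an action or an end component containing that state. It plays until it meets a state of the second kind, and then stops in that component. On a support class there are finitely many rules. Their stopping probabilities solve nonsingular linear systems, so they are continuous and semialgebraic there. Appendix B proves the next two lemmas.

**Lemma 4 (Stopping).** *Given numbers $v_E\in[0,1]$, put $W_\sigma=\sum_E\Pr(\sigma\text{ stops in }E)\,v_E$. Every policy satisfies $\mathbb E[v_{\mathrm{Inf}}]\le\max_\sigma W_\sigma$.*

**Lemma 5 (Tracking).** *Let $K$ be a compact set of transition functions on an end component $E$, all with the same support. Let $x^1,\dots,x^m\in\Phi_E$ depend continuously on the member of $K$. One policy ensures the following almost surely, for every member of $K$ and every starting state in $E$: $\mathrm{Inf}=E$, each $x^i$ is an accumulation point of the empirical frequencies, and all accumulation points lie in the convex hull of the $x^i$.*

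We also use four facts of real algebraic geometry (Bochnak, Coste and Roy 1998; van den Dries 1998):

- Sets that are first-order definable over the real field are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The domain of finitely many semialgebraic functions splits into finitely many locally closed semialgebraic cells on which they are continuous.
- A positive semialgebraic function of $\epsilon>0$ is at least some power of $\epsilon$ near $0$.

*Proof of Proposition 1.* Work in the product of the MDP and the automaton. An end component $E$ determines the set $I$. For $x^1,\dots,x^{2d}\in\Phi_E$, evaluate $g_I$ at the numbers $\min_jr_i\cdot x^j$ and $\max_jr_i\cdot x^j$. Let $v_E(M)$ be the supremum of the results.

On a path, $2d$ accumulation points suffice to attain all the limits inferior and superior. The score is therefore almost surely at most $v_{\mathrm{Inf}}$, and Lemma 4 gives $V^*\le\max_\sigma W_\sigma$.

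On each support class, $v_E$ and $W_\sigma$ are semialgebraic. Select a tuple scoring at least $v_E-\epsilon$, as a semialgebraic function of $\epsilon$ and the rows of $E$. Split $\Theta\times(0,1]$ into finitely many locally closed cells $Z$ on which the support is fixed, one rule $\sigma$ is best, and all selected tuples are continuous. The sets
$$K_{Z,k}=\big\{M:\ (M,1/k)\in Z,\ \ \operatorname{dist}\big((M,1/k),\,\overline Z\setminus Z\big)\ge2^{-k}\big\}$$
are compact, where the distance to the empty set is infinite.

*Each $K_{Z,k}$ is $1/k$-solved.* The tuple for $E$ is continuous on this compact set and depends only on the rows of $E$. It is therefore continuous on the projection onto those rows. Follow $\sigma$, and on stopping in $E$ run the policy of Lemma 5. The value is at least $W_\sigma-1/k\ge V^*-1/k$.

*Each $M$ lies in some $K_{Z,k}$ for all large $k$.* Semialgebraic subsets of the line are finite unions of intervals, so one cell $Z$ contains $(M,\epsilon)$ for all small $\epsilon$. The distance from this point to the closed set $\overline Z\setminus Z$ is positive, hence at least a power of $\epsilon$ near $0$. At $\epsilon=1/k$, that power eventually exceeds $2^{-k}$.

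The sets with $k\ge1/\epsilon$ now witness piecewise robustness, and Theorem 1 gives identifiability. Next, let $e_k$ equal $1/k$ on $\bigcup_ZK_{Z,k}$ and $1$ elsewhere. These finitely many compact sets are disjoint, so $e_k$ is locally achievable. Since $e_k\to0$ pointwise, Theorem 2 gives asymptotic learnability. ∎

### 5.2 Lower Semicontinuous Objectives

A *history-dependent labeling* computes each feature from the whole path so far, as an arbitrary monitor would. An objective is *lower semicontinuous* if $w_k\to w$ implies $\liminf_k\xi(w_k)\ge\xi(w)$. With these labelings, learnability is a property of the function $\xi$ alone.

**Proposition 2.** *A lower semicontinuous objective is identifiable and asymptotically learnable under every history-dependent labeling. Every other objective fails to be pointwise PAC-learnable under some history-dependent labeling of a two-state MDP.*

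*Proof.* If $\xi$ is lower semicontinuous, so is the induced objective $\kappa$. Let $\kappa_k(w)$ be the infimum of $\kappa$ over paths that share the first $k$ steps of $w$, and let $V_k^*$ be its optimal value. Then $\kappa_k\uparrow\kappa$, so $V_k^*\uparrow V^*$.

Values for $\kappa_k$ are Lipschitz in $M$, uniformly over policies. Hence $e_k=V^*-V_k^*+1/k$ is locally achievable. Theorem 2 gives asymptotic learnability, and finite subcovers give a countable library. Also, $V^*$ is Baire one and $\kappa$ has the liminf form. The liminf argument of Theorem 3(b) uses only one labeling, so it gives identifiability.

Otherwise, there are $\gamma>0$ and words $w,w_k$ with $w_k[{:}k]=w[{:}k]$ and $\xi(w_k)\le\xi(w)-\gamma$. Take $S=A=\{0,1\}$, and let each next state equal $1$ with probability $p$, whatever the state and action. Let $\bar s_t$ be the mean of $s_1,\dots,s_t$, and let $y_t=\sum_{i<t}a_i2^{-i-1}$. Choose $b$ with $4e^{-2b}\le\gamma/2$. Raise an alarm at the first time $\tau\ge1$ with
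$$|\bar s_\tau-y_\tau|>2^{-\tau}+\sqrt{(b+\ln\tau)/\tau}.$$
The labeling follows $w$ before the alarm and $w_\tau$ from then on.

Consider the policy that plays the binary digits of $p$. By Hoeffding's inequality, it raises the alarm with probability at most $\sum_t2e^{-2b}t^{-2}\le\gamma/2$. So $V^*\ge\xi(w)-\gamma/2$.

Now draw $p$ uniformly, run any algorithm for $n$ steps, and execute $\pi_n$. If there is no alarm, then almost surely $y_t\to p$, and so $p\in[y_t,y_t+2^{-t}]$ for all $t$. However, $y_t$ depends on only $n+t$ coin flips and independent randomness. Given those flips, the posterior density of $p$ is at most $n+t+1$. The probability of no alarm is thus at most $(n+t+1)2^{-t}$ for every $t$, so it is zero.

Hence, for almost every $p$, almost surely every output has value at most $\xi(w)-\gamma$. ∎

### 5.3 The Bracket Objective

For LTL, a known lower bound on positive transition probabilities restores PAC-learnability. For the bracket objective it does not even restore convergence.

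**Proposition 3.** *The bracket objective is not pointwise PAC-learnable. This holds for $\epsilon=1/6$ on a known one-parameter family of MDPs with a common support and all positive transition probabilities at least $1/16$.*

The construction borrows two ideas. A stack can commit an agent to a word before a probabilistic automaton reads it (Etessami and Yannakakis 2015). A probabilistic automaton can test $X=Y$ by comparing events with probabilities proportional to $2XY$ and $X^2+Y^2$ (Freivalds 1981; Condon and Lipton 1989). We use them to build an optimal value that is nowhere continuous.

*Proof.* **The environment.** For $p\in[1/4,1/2]$, define $M_p$ with actions $\mathsf x,\mathsf y,\#,\bot$. Encode these four symbols by two bits each. Pushing a symbol emits its two opening brackets, and popping it emits the mirrored closing brackets, through an auxiliary state.

Play proceeds in rounds. A round first pushes $\bot$. The agent then pushes symbols from $\{\mathsf x,\mathsf y,\#\}$ until it plays $\bot$, which emits *idle* and leads to state $J$. From there, each action pops the symbol it names. The table gives the transitions, with probabilities in parentheses. All unlisted probability goes to $D$.

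| State | Pop $\mathsf x$ | Pop $\mathsf y$ | Pop $\#$ | Pop $\bot$ |
|---|---|---|---|---|
| $J$ | | | $H_0,H_1,B_0$ ($\frac14$ each), $B_1$ ($\frac1{16}$) | new round |
| $H_0$ | stay ($p$) | stay ($\frac14$) | $H_0,H_1$ ($\frac14$ each) | new round |
| $H_1$ | stay ($p$) | stay ($\frac14$) | $H_1$ ($\frac14$) | emit *goal*, new round |
| $B_0$ | stay ($p^2$) | stay ($1$) | $B_0$ ($\frac14$), $B_1$ ($\frac1{16}$) | trap |
| $B_1$ | stay ($1$) | stay ($\frac1{16}$) | $B_0$ ($\frac14$), $B_1$ ($\frac1{16}$) | trap |
| $D$ | | | | new round |

The trap emits *idle* forever. An error scores $0$, so we may assume that the agent always pops correctly. Its only choice in a round is then the word $u$ that will be popped before $\bot$.

Let $f(u)$ and $g(u)$ be the probabilities that the round ends in *goal* and in the trap. Both vanish unless $u=\#u_1\cdots\#u_k$ with $k\ge1$ and $u_i\in\{\mathsf x,\mathsf y\}^*$. Suppose $u_i$ has $n_i$ letters $\mathsf x$ and $m_i$ letters $\mathsf y$. Put $X_i=p^{n_i}$ and $Y_i=2^{-2m_i-1}$.

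A path to *goal* can enter $H_1$ at any of the $k$ separators. A path to the trap passes each block in $B_0$ or $B_1$. Therefore
$$f(u)=k\,4^{-k}\prod_{i=1}^k2X_iY_i,\qquad g(u)=4^{-k}\prod_{i=1}^k\big(X_i^2+Y_i^2\big).$$

**The optimal value is $0$ or $1$.** Suppose $f/g$ is unbounded over these words, and fix $N$. While seeking its $i$-th goal, the agent repeats a word with $f/g\ge N2^i$. This phase ends almost surely, and it ends in the trap with probability at most $2^{-i}/N$. The value is at least $1-1/N$, so $V^*(M_p)=1$.

Suppose instead that $f\le Cg$ for all words. Summing over rounds, the expected number of goals is at most $C$ times the probability of being trapped. There are thus finitely many goals almost surely, and $V^*(M_p)=0$.

**Both values occur densely.** Let $p=2^{-j/l}$ for positive integers $j,l$. Then
$$\log_2(X_i/Y_i)=\frac{l(2m_i+1)-jn_i}{l}.$$

If $j$ is odd, choose $n_i=l$ and $m_i=(j-1)/2$. Then $X_i=Y_i$ and $f/g=k$, so the value is $1$.

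If $j$ is even and $l$ is odd, the numerator is always odd. Hence
$$\frac{2X_iY_i}{X_i^2+Y_i^2}\le\theta:=\frac{2}{2^{1/l}+2^{-1/l}}<1.$$
So $f/g\le\sup_kk\theta^k<\infty$, and the value is $0$.

Both kinds of fraction are dense in $[1,2]$. Thus $p\mapsto V^*(M_p)$ is nowhere continuous and is not Baire one. Theorem 3(a) rules out learnability.

**The one-parameter family.** All first actions of $M_p$ act alike, so $Q=V^*$ on these MDPs. Apply Lemma 3 with a fair lottery between $M_{1/2}$, of value $1$, and $M_{1/4}$, of value $0$. The MDPs $G_{1/2}(M_p)$ have the stated support and probabilities. For a learner with accuracy $1/6$, the probability that $\pi_n$ prefers left would be continuous in $p$ and would converge to $V^*(M_p)$. This is impossible. ∎

## 6 Conclusion

This work characterizes the bounded measurable objectives that can be learned in the limit on finite MDPs. The criterion through optimal values is always necessary, and we prove it sufficient under the hypotheses of Theorem 3.

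**Applications to Existing Objectives.** Convergence extends from $\omega$-regular and average-reward objectives to all their semialgebraic combinations. It does not extend to deterministic pushdown objectives.

**Guiding the Design of New Objectives.** To establish learnability, a designer can exhibit countably many closed sets of environments, each with a common near-optimal policy. To refute it for an environment-generic objective, it suffices to find one closed family on which the optimal value is nowhere continuous. Neither task requires analyzing a learning algorithm.

## Appendix A: Proof of Lemma 2

Sample in rounds of a fixed length $L$. A round plays every sequence in $A^{|S|}$, each followed by a reset. Let $\hat M_n$ consist of the empirical transition frequencies from completed rounds, with a self-loop for each unseen pair. Rows of unreachable states then agree with $M^\circ$.

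Fix a reachable state $s$. Let $X$ and $Y$ count the occurrences of $(s,a)$ and $(s,a,s')$ in one round. These counts lie in $[0,L]$ and are i.i.d. across rounds. Moreover, $x=\mathbb EX>0$ and $\mathbb E[Y-P(s'\mid s,a)X]=0$.

By Hoeffding's inequality, except with probability $Ce^{-cn\eta^2}$, the sample mean of $X$ is at least $x/2$ and that of $Y-P(s'\mid s,a)X$ is at most $\eta x/2$ in absolute value. The entry then has error at most $\eta$. Take a union bound over entries. Replacing $\eta$ by $\eta p_0/2$, where $p_0$ is the least positive entry of $M^\circ$, also makes the supports agree.

For (1), note that $\bar\psi(n)=\max_{k\le n}\psi(k)$ is sublinear. Choose $\eta_n\to0$ in $(0,1]$ with $n\eta_n^2/(\bar\psi(n)+\ln(n+1))\to\infty$. For large $n$ and all $m\ge n$, the failure probability at step $m$ is at most $Ce^{-\psi(n)}m^{-2}$. Sum over $m$, and enlarge $C$ to cover small $n$. ∎

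## Appendix B: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** At each state of each end component $E$, add an action that reaches a target with probability $v_E$ and a sink otherwise. Maximal reachability has an optimal deterministic memoryless policy (Baier and Katoen 2008, Chapter 10). So the value $W(s_0)$ of this problem is $\max_\sigma W_\sigma$.

Under any policy of the original MDP, $W(s_t)$ is a supermartingale. Also $W\ge v_E$ on the states of $E$. Fatou's lemma gives $\mathbb E[v_{\mathrm{Inf}}]\le\mathbb E\liminf_tW(s_t)\le W(s_0)$. ∎

**Proof of Lemma 5.** *Blocks.* Fix $i$ and $\eta\in(0,1]$. We construct a policy of fixed finite length inside $E$ whose frequency vector has expected $\ell_1$-distance at most $\eta$ from $x^i$. The bound holds for all members of $K$ and all starting states.

Fix $P_0\in K$. Mix $x^i(P_0)$ with a small multiple of the stationary frequencies of uniform play in $E$. This gives a fully supported $y\in\Phi_E$ within $\eta/8$ of $x^i(P_0)$. Playing actions in proportion to $y$ induces an irreducible chain with stationary frequencies $y$.

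By the ergodic theorem, for some length, the expected distance to $x^i$ is below $\eta/4$ from every state. By continuity, this holds on a neighborhood of $P_0$. By the triangle inequality, it holds for every multiple of that length. Cover $K$ by finitely many such neighborhoods.

Positive transition probabilities are bounded below on $K$, and the cover has a Lebesgue number. So a fixed number of uniformly random steps in $E$, at least $|E|$, lets us choose a neighborhood containing the true transition function with probability at least $1-\eta/8$. Then run that neighborhood's policy for a common multiple of the lengths, so large that exploration takes at most an $\eta/8$ fraction of the block. The expected distance is at most $\eta/4+2\eta/8+2\eta/8<\eta$.

*Stages.* Let the targets of stages $1,2,\dots$ cycle through $x^1,\dots,x^m$. Stage $k$ repeats the block for its target with $\eta=1/k$, whose length we call $L_k$. It ends at a fixed time $T_k\ge\max(kT_{k-1},2^kL_{k+1})$.

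Let the $j$-th block overall have length $l_j$, end time $t_j$ and error $d_j\in[0,2]$. Stage $k+1$ contributes at most $L_{k+1}/T_k\le2^{-k}$ to $\sum_j(l_j/t_j)^2$, so this sum is finite. The conditional means of the $d_j$ tend to $0$. Convergence of $L^2$-bounded martingales and Kronecker's lemma therefore give
$$t_j^{-1}\sum_{j'\le j}l_{j'}d_{j'}\to0\quad\text{almost surely}.$$

Since also $l_j/t_j\to0$, the empirical frequencies are within $o(1)$ of the time average of the targets. That average lies in their convex hull, and at time $T_k$ it is within $2/k$ of the current target.

Finally, the first $|E|$ steps of each block take any given pair of $E$ with probability bounded below. Hence $\mathrm{Inf}=E$ almost surely. ∎

## Appendix C: Proof of Theorem 3(c)

Assume (B). The residuals of $\xi$ are the states of a deterministic finite automaton. Work in the product with this automaton, and score a path by the residual at its first state. Deleting a prefix of a path then leaves its score unchanged.

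Consider a sub-MDP of the product, or a chain induced on it by a finite-memory policy, started anywhere. It becomes an MDP for $\xi$ once we prepend a deterministic chain emitting a word with the right residual, and replace missing actions by copies of available ones. Its optimal value is therefore Baire one and is approached by finite-memory policies.

**Values of components.** Fix a support class. A *loop* $\Lambda$ is a recurrent class of the chain induced by a finite-memory policy. There are countably many loops, and the pairs of each form an end component $E(\Lambda)$. The expected score is harmonic on $\Lambda$, so it equals a constant $b_\Lambda$ there. This constant is a Baire-one function of the rows of $E(\Lambda)$. Put
$$v_E=\sup\{b_\Lambda:E(\Lambda)\subseteq E\}.$$

The value of a finite-memory policy is the average of $b_\Lambda$ over the loop it enters. So Lemma 4 gives $V^*\le\max_\sigma W_\sigma$. Every loop inside $E$ can be entered almost surely from any state of $E$, so $v_E$ is the optimal value of the sub-MDP $E$. Thus $v_E$ and $W_\sigma$ are Baire one on the class.

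**Approaching $v_E$ without knowing the MDP.** A *claim* consists of a loop $\Lambda$ inside $E$, a rational $t$, and a compact set $K$ of rows for $E(\Lambda)$ on which $b_\Lambda>t$. It is *true* if the actual rows lie in $K$. Each set $\{b_\Lambda>t\}$ is a countable union of compact sets. So there is a countable list of claims such that, in every MDP of the class, the numbers $t$ of the true claims have supremum $v_E$.

The policy $\tau_{E,k}$ tries the first $k$ claims in decreasing order of $t$. To try a claim, it walks inside $E$ to the loop and runs the loop. From fresh samples it keeps Hoeffding confidence boxes for the loop's rows. By a union bound, these can be made valid at all times with probability at least $1-1/k$, with widths tending to zero. It abandons the claim when the box misses $K$. If it abandons all $k$ claims, it plays arbitrarily.

A false claim is almost surely abandoned, since each row of the loop is sampled infinitely often. The first true claim tried is abandoned with probability at most $1/k$, so the value is at least $t-1/k$ for that claim's $t$. Hence the value of $\tau_{E,k}$ has limit inferior at least $v_E$ as $k\to\infty$.

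Let $\pi_{\sigma,k}$ follow $\sigma$ and run $\tau_{E,k}$ on stopping in $E$. Then $\liminf_kV^{\pi_{\sigma,k}}\ge W_\sigma$ throughout the class.

**Choosing the stopping rule.** On each class, take continuous functions $f_{\sigma,k}\to W_\sigma$. Let $D_k$ be the set of MDPs whose positive entries are all at least $1/k$. It is a finite disjoint union of compact subsets of support classes. Put $e_k=1$ outside $D_k$. On $D_k$, put
$$e_k(M)=\max\Big\{R(\pi_{\sigma,k},M):\ f_{\sigma,k}(M)\ge\max_{\sigma'}f_{\sigma',k}(M)-\tfrac1k\Big\}.$$

This function is locally achievable: near $M_0\in D_k$, use $\pi_{\sigma,k}$ for a rule that maximizes $f_{\sigma,k}(M_0)$. For fixed $M$ and large $k$, we have $M\in D_k$, and only rules that maximize $W_\sigma(M)$ enter the maximum. Hence $e_k(M)\to0$, and Theorem 2 gives asymptotic learnability. The converse follows from part (a). ∎
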